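\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Exact policy iteration for the log transformed committor: sharp iteration counts and the choice of regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small committor probability $p$ can be computed without reweighting by applying policy iteration to a control problem with terminal cost $-\log(\one_B+\eps)$. We ask how many iterations this takes and how $\eps$ should be chosen. We assume exact policy evaluation, zero initial control, a fixed tolerance for the cost, and $\eps\le p$ in the last step. The answer is then the same for all diffusions with a $C^2$ committor and an almost surely finite hitting time, whatever their dimension, temperature or degeneracy. Let $S=\log_2(1/p)$. The choice $\eps=p$ takes $(1+o(1))S/\log_2S$ iterations. The best fixed $\eps$ takes only $2\sqrt S+O(1)$, a count attained for $\log(1/\eps)\approx 2^{\sqrt S}$. Gradually decreasing $\eps$ cannot improve on this. The best of all schedules takes $\sqrt{2S}+O(\log S)$ iterations, and this count is attained by \emph{increasing} $\eps$. Neither damping the policy update nor reweighting the trajectories lowers its leading term.
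\end{abstract}

\tableofcontents

\section{Introduction}

The committor $\phi(x)$ is the probability that a diffusion started at $x$ reaches a set $B$ before a set $A$. In a metastable system it is exponentially small in the basin of $A$, where direct simulation rarely produces a transition. A well-studied remedy \cite{HBSBS,Yuan,Du} is to steer the process by a feedback control $c$ and to use the representation
\begin{equation}\label{soc}
-\log(\phi(x)+\eps)=\min_c\,\E^x_c\!\left[\frac12\int_0^\tau|c(X_t)|^2dt-\log\big(\one_B(X_\tau)+\eps\big)\right].
\end{equation}
Here $\tau$ is the hitting time of $A\cup B$, and the regularization parameter $\eps>0$ keeps the cost of ending in $A$ finite.

Hartmann, J\"oster, Sch\"utte, Sikorski and Weber \cite{HJSSW} solve \eqref{soc} by Howard's policy iteration and read the committor off the cost, so that no likelihood ratio is needed. For uniformly elliptic problems on bounded domains they show that the iteration converges monotonically, without giving a rate. In their molecular example the choice of $\eps$ has a marked effect. To resolve a probability $p=\phi(x)$ from a cost known to a fixed tolerance, $\eps$ must be at most of order $p$. This raises the question studied here: \emph{how many policy iterations does an event of probability $p$ require, and which regularization makes this number smallest?}

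Policy iteration is a form of Newton's method \cite{BellmanKalaba,PutermanBrumelle}, and its speed on a fixed problem is well understood. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} prove exponential convergence for drift control on a finite horizon. Ma, Wang and Zhang \cite{MWZ} obtain a superexponential rate for entropy-regularized problems, and Jiao et al.\ \cite{Jiao} bound the propagation of errors in that setting. Gomes et al.\ \cite{Gomes} prove global geometric and local quadratic convergence for viscous Hamilton--Jacobi equations, after a modification of the Hamiltonian. Bai et al.\ \cite{Bai} prove exponential convergence of the continuous Newton flow on path space, of which a policy improvement is one explicit step. The constants in these estimates for the discrete iteration depend on the horizon and on bounds for the coefficients or the Hamiltonian. They do not determine the iteration count when the horizon is unbounded and $p$ and $\eps$ tend to zero together. We know of no earlier sharp count in this regime. The closest result in spirit concerns adaptive multilevel splitting, whose idealized form needs about $\log(1/p)$ iterations per particle, regardless of the model \cite{GHM}.

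\paragraph{Contribution of this work}
We consider the iteration with exact policy evaluation, started from the zero control. We count the steps until $\eps\le p$ and the cost at $x$ is within a fixed tolerance of its minimum. Under Assumptions \ref{ass}, which allow for degenerate noise and unbounded domains, the count depends on the dynamics only through $p$. With $S=\log_2(1/p)$, $\ell=\log_2\log(1+1/\eps)$ and $p\le1/2$, the results for the undamped iteration are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
regularization & number of iterations & \\
\hline
any fixed $\eps\le p$ & $S/\ell+\ell+O(1+S/\ell^2)$ & Theorem \ref{thm:fixed}\\
$\eps=p^\gamma$, $\gamma\ge1$ fixed & $(1+o(1))\,S/\log_2S$ & Theorem \ref{thm:fixed}\\
best fixed $\eps$ & $2\sqrt S+O(1)$ & Theorem \ref{thm:monotone}\\
best nonincreasing sequence $\eps_k$ & $2\sqrt S+O(1)$ & Theorem \ref{thm:monotone}\\
best arbitrary sequence $\eps_k$ & $\sqrt{2S}+O(\log S)$ & Corollary \ref{cor:schedule}\\
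\hline
\end{tabular}
\end{center}

Each line is both an upper and a lower bound. Thus it pays to penalize the set $A$ far more than accuracy demands, and the usual continuation from mild to severe penalties saves at most $O(1)$ steps over the best fixed penalty. The fastest schedule that we construct runs in the opposite direction. The lower bound in the last line holds also for damped updates with arbitrary step sizes, and for the reweighted estimator (Theorem \ref{thm:reweight}). All of these are counts of exact iterations, and we make no claim about total Monte Carlo cost.

The proofs use that all iterates are functions of $\phi$. That the committor yields exact one-dimensional reductions is a familiar idea \cite{BerezhkovskiiSzabo,LuVE}. Here it leads to Newton's method for a scalar Riccati equation, the quasilinearization of Bellman and Kalaba \cite{BellmanKalaba}. It is also known that Newton's method for Riccati equations can overshoot and then merely halve its error \cite{BennerByers}. Our counts come from the competition of this effect with a moving boundary layer. A step with penalty $L\approx\log(1/\eps)$ extends the control to committor values about $L$ times smaller than before. It also leaves an overshoot of size $L$, which takes $\log_2L$ steps to remove.

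\paragraph{Outline of the paper}
Section \ref{sec:committor} states the algorithm and reduces it to a recursion on $[0,1]$. Section \ref{sec:step} analyzes a single undamped step. Fixed and decreasing regularization are treated in Section \ref{sec:fixed}, and arbitrary schedules in Section \ref{sec:schedule}. Section \ref{sec:discussion} deals with reweighting and with the scope of the results, and Section \ref{sec:conclusions} concludes.

\section{Committor problem}\label{sec:committor}

Let $X_t\in\R^d$ solve
\begin{equation}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\end{equation}
where $W$ is a Brownian motion under $P$. Let $A,B\subset\R^d$ be disjoint closed sets and $\tau$ the first hitting time of $A\cup B$. The committor is $\phi(x)=P^x(X_\tau\in B)$.

\begin{assumption}\label{ass}
The coefficients $b,\sigma$ are locally Lipschitz. For every initial value, $X$ does not explode and $\tau<\infty$ almost surely. The committor is of class $C^2$ on $D=\R^d\setminus(A\cup B)$.
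\end{assumption}

We assume neither ellipticity nor reversibility. For a feedback policy $c$, the controlled law $P_c$ is defined by
\begin{equation}\label{girsanov}
\frac{dP_c}{dP}=M_c:=\exp\!\left(\int_0^\tau c(X_t)\cdot dW_t-\frac12\int_0^\tau|c(X_t)|^2dt\right),
\end{equation}
so that $X$ has drift $b+\sigma c$ under $P_c$. We check below that $\E[M_c]=1$ for all policies that occur. We write $J_\eps(x,c)$ for the expectation in \eqref{soc}.

\subsection{Policy iteration algorithm}

Given a \emph{schedule} $\eps_0,\eps_1,\ldots>0$ and step sizes $\alpha_k\in(0,1]$, we set $c_0=0$ and
\begin{equation}\label{PI}
J^k=J_{\eps_k}(\cdot,c_k),\qquad c_{k+1}=(1-\alpha_k)c_k-\alpha_k\sigma^\top\nabla J^k,\qquad k\ge0.
\end{equation}
The iteration is \emph{undamped} if $\alpha_k=1$ for all $k$. If in addition $\eps_k$ is constant, it is Algorithm 1 of \cite{HJSSW} for the committor problem. We call
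\begin{equation}
L_k=\log(1+1/\eps_k)
\end{equation}
the \emph{penalty}, because the terminal cost equals $L_k\one_A-\log(1+\eps_k)$.

Throughout, we fix a tolerance $0<\eta\le1/2$ and a point $x$ with $p:=\phi(x)\in(0,1/2]$. We write
\[
s=\log(1/p),\qquad S=\log_2(1/p).
\]
Constants in $O(\cdot)$ depend only on $\eta$ (and on the exponent $\gamma$, where one occurs), and $o(\cdot)$ refers to $p\to0$.

\begin{definition}[Accuracy]\label{def:accurate}
The $n$-th iterate is accurate if
\[
\eps_n\le p\qquad\text{and}\qquad J^n(x)+\log(p+\eps_n)\le\eta .
\]
\end{definition}

For an accurate iterate, the reweighting-free estimate $e^{-J^n(x)}-\eps_n$ lies between $(1-2\eta)p$ and $p$. The gap $J^n(x)+\log(p+\eps_n)$ is also the relative entropy of $P_{c_n}$ with respect to the optimally controlled law. Accuracy therefore means that $c_n$ samples nearly the right path ensemble.

\subsection{Reduction to a Riccati recursion}

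Define functions on $[0,1]$ by $w_{-1}=0$ and, for $k\ge0$,
\begin{equation}\label{recursion}
u_k'+2w_{k-1}u_k=w_{k-1}^2,\qquad\int_0^1u_k=L_k,\qquad w_k=(1-\alpha_k)w_{k-1}+\alpha_ku_k.
\end{equation}
The homogeneous equation has a positive solution, so the integral condition determines $u_k$ uniquely. All these functions are smooth. We put $j_k(z)=\int_z^1u_k$.

\begin{lemma}[Universality]\label{lem:reduction}
Under Assumptions \ref{ass}, the iteration \eqref{PI} is well defined, and on $D$
\begin{equation}
J^k=j_k(\phi)-\log(1+\eps_k),\qquad c_k=w_{k-1}(\phi)\,\sigma^\top\nabla\phi .
\end{equation}
\end{lemma}

\begin{proof}
By the Markov property, $Z_t=\phi(X_{t\wedge\tau})$ is a bounded right-continuous martingale of the Brownian filtration. It is therefore continuous, and $Z_\tau=\one_B(X_\tau)$. It\^o's formula gives $dZ_t=\sigma^\top\nabla\phi(X_t)\cdot dW_t$ for $t<\tau$.

Suppose that $c_k$ has the stated form, as it does for $k=0$, and write $w=w_{k-1}$. Then $M_{c_k}$ is the terminal value of the stochastic exponential of $\int w(Z)\,dZ$. This is a BMO martingale because $w$ and $Z$ are bounded. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Thm.~2.3]{Kazamaki}. Hence $P_{c_k}$ is a probability measure, and it is equivalent to $P$. Under $P_{c_k}$, the process $Z-\int w(Z)\,d\langle Z\rangle$ is a local martingale.

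By \eqref{recursion},
\begin{equation}\label{linear}
\tfrac12j_k''+w_{k-1}j_k'+\tfrac12w_{k-1}^2=0,\qquad j_k(0)=L_k,\qquad j_k(1)=0.
\end{equation}
Consequently $j_k(Z_t)+\frac12\int_0^{t\wedge\tau}|c_k(X_r)|^2dr$ is a local martingale under $P_{c_k}$. We localize, and pass to the limit by bounded convergence in the first term and monotone convergence in the second. This gives
\[
j_k(\phi(x))=\E^x_{c_k}\!\left[\frac12\int_0^\tau|c_k(X_t)|^2dt+L_k\one_A(X_\tau)\right],
\]
which is the formula for $J^k$. Differentiating it gives the formula for $c_{k+1}$.
\end{proof}

From now on we work with \eqref{recursion}. We use the notation
\begin{equation}
h_k=e^{-j_k},\qquad h^*_k(z)=\frac{z+\eps_k}{1+\eps_k},\qquad K_k=\log\frac{h_k^*}{h_k},
\end{equation}
so that the gap in Definition \ref{def:accurate} is $K_n(p)$. Since
\begin{equation}\label{convex}
h_k'/h_k=u_k,\qquad h_k''/h_k=u_k'+u_k^2=(u_k-w_{k-1})^2,
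\end{equation}
the function $h_k$ is convex. It agrees with the affine function $h_k^*$ at $0$ and $1$. Hence $h_k\le h_k^*\le1$, and $0\le K_k\le j_k$.

\begin{lemma}[Shape of an accurate iterate]\label{lem:shape}
If the $n$-th iterate is accurate, then
\begin{equation}
\int_0^pu_n>\frac16\qquad\text{and}\qquad 0<u_n(z)\le\frac{10}{z}\quad\text{for }p\le z\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $n$. First,
\[
\int_0^pu=\log\frac{h(p)}{h(0)}=\log(1+p/\eps)-K(p)\ge\log2-\tfrac12>\tfrac16 .
\]
Next, $(1+\eps)(h(p)-h(0))\ge e^{-1/2}(p+\eps)-\eps\ge(2e^{-1/2}-1)p\ge p/5$. For $z\ge p$, convexity therefore gives $h'(z)>0$ and $h(z)\ge(\eps+z/5)/(1+\eps)\ge h^*(z)/5$. For $z\le1/2$ it also gives $zh'(z)\le h(2z)\le h^*(2z)\le2h^*(z)$. Now use $u=h'/h$.
\end{proof}

\section{One step of policy iteration}\label{sec:step}

In this section and the next the iteration is undamped, so that $w_k=u_k$. We write $a_k=w_k(0)$. The optimal policy corresponds to $w(z)=1/(z+\eps)$, and $1/a_k$ can be thought of as the smallest committor value that the control has reached.

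Consider the class
\begin{equation}
\cC=\big\{w\in C^1([0,1])\colon\ w\ge0,\ -w^2\le w'\le0\big\},
\end{equation}
which contains $w_{-1}=0$. For $w\in\cC$ let $a=w(0)$, $L=\int_0^1w$, $j(z)=\int_z^1w$ and $h=e^{-j}$. Then $h$ is nondecreasing and convex, and
\begin{equation}\label{hbounds}
1+w(z)(y-z)\le\frac{h(y)}{h(z)}\le e^{a(y-z)},\qquad0\le z\le y\le1 .
\end{equation}
In particular $\log(1+a)\le L\le a$. A tilde marks the corresponding quantities after one step with penalty $\tilde L$, so that $\tilde w'+2w\tilde w=w^2$ and $\int_0^1\tilde w=\tilde L$.

\subsection{Advance of the boundary layer}

\begin{lemma}[Boundary layer]\label{lem:layer}
Let $w\in\cC$, and suppose that $\beta:=\tilde L-L/2\ge\frac12\log(1+a)$. Then $\tilde w\in\cC$, and
\begin{gather}
\tilde w(z)\ge\tfrac12w(z)+(1+a)\big(\beta-\tfrac12\log(1+a)\big)e^{-2az},\label{overshoot}\\
\frac{1+2\beta-\log(1+a)}{2}\le\frac{1+\tilde a}{1+a}\le1+2\beta.\label{speed}
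\end{gather}
The condition on $\beta$ holds whenever $\tilde L\ge L$.
\end{lemma}

\begin{proof}
Let $q=\tilde w-w/2$ and $G(z)=h(z)^2\int_z^1h^{-2}$. Then
\[
q'+2wq=\tfrac12|w'|,\qquad G'=2wG-1,\qquad G(1)=0 .
\]
Hence $(qG)'=\frac12|w'|G-q$, and so
\begin{equation}\label{identity}
\int_z^1q=q(z)G(z)+\frac12\int_z^1|w'|\,G .
\end{equation}
From \eqref{hbounds} we obtain $G\le1/(1+w)$ and $G(0)\ge\int_0^1e^{-2ay}dy\ge1/(1+2a)$. The first of these bounds implies
\begin{equation}\label{logbound}
0\le\int_z^1|w'|\,G\le\log(1+w(z)).
\end{equation}
At $z=0$ the left side of \eqref{identity} equals $\beta$. Therefore
\begin{equation}\label{q0}
0\le(1+a)\big(\beta-\tfrac12\log(1+a)\big)\le q(0)\le(1+2a)\beta .
\end{equation}
Since $\tilde a=a/2+q(0)$, this gives \eqref{speed}. The differential equation for $q$ gives $q(z)\ge q(0)e^{-2az}\ge0$, which proves \eqref{overshoot}. Finally, $\tilde w'=-2wq\le0$ and $\tilde w'+\tilde w^2=(\tilde w-w)^2\ge0$, so $\tilde w\in\cC$. The last assertion follows from $L\ge\log(1+a)$.
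\end{proof}

\subsection{Relaxation behind the layer}

For the rest of this section let $w\in\cC$ and $\tilde L=L\ge1$. Let $\eps=1/(e^L-1)$, $h^*(z)=(z+\eps)/(1+\eps)$ and $K=\log(h^*/h)$. Note that $\log(1+a)\le L$ means $\eps\le1/a$. The improvement $\Delta=K-\tilde K=j-\tilde j$ satisfies $\Delta'=\tilde w-w$. Since $(h^2\tilde w)'=(h')^2$ and $h^2w=hh'$, it solves
\begin{equation}\label{improvement}
(h^2\Delta')'=-hh''\le0,\qquad\Delta(0)=\Delta(1)=0 .
\end{equation}
Thus $\Delta\ge0$, which is the monotonicity of the cost shown in \cite[Sec.~4.1]{HJSSW}. It follows also that $\tilde a-a=\Delta'(0)\ge0$.

\begin{lemma}[Large gaps]\label{lem:halving}
If $3L/a\le z\le1$, then
\begin{equation}
\tilde K(z)\le\tfrac12K(z)+2+\tfrac12\log\big(1+K(z/2)\big).
\end{equation}
\end{lemma}

\begin{proof}
With $q$ and $G$ as above, $(h^2q)'=\frac12h^2|w'|\le\frac12(h')^2$. Since $h'$ is positive and nondecreasing, $\int_0^z(h')^2\le h(z)h'(z)$. Together with $G\le h/h'$ this yields
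\[
q(z)G(z)\le\frac{h(0)^2q(0)}{h(z)h'(z)}+\frac12\le\frac{q(0)}{a^2z}+\frac12\le1 .
\]
Here we used $h(z)\ge azh(0)$ and $h'(z)\ge ah(0)$, and then $q(0)\le3aL/2$, which follows from \eqref{q0} and $a\ge L\ge1$. By \eqref{identity} and \eqref{logbound}, we have $\tilde j(z)\le\frac12j(z)+1+\frac12\log(1+w(z))$. Adding $\log h^*(z)$ gives
\begin{equation}\label{halfK}
\tilde K(z)\le\tfrac12K(z)+1+\tfrac12\log\big((1+w(z))h^*(z)\big).
\end{equation}
Because $w$ is nonincreasing and $K\ge0$,
\[
zw(z)\le2\big(j(z/2)-j(z)\big)\le2K(z/2)+2\log2 .
\]
Moreover $h^*(z)\le\min\{1,2z\}$, since $z\ge1/a\ge\eps$. Hence $(1+w(z))h^*(z)\le4(1+K(z/2))$. Inserting this in \eqref{halfK} proves the lemma.
\end{proof}

\begin{lemma}[Bounded gaps]\label{lem:bounded}
Suppose that $0\le y\le\eta p/4$ and that $K\le H$ on $[y,1]$. Then the gap at $p$ is at most $\eta$ after $\lceil2He^{3H}/\eta\rceil$ steps with penalty $L$.
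\end{lemma}

\begin{proof}
For a positive function $f$, the Dirichlet Green function of $v\mapsto-(f^2v')'$ on $[y,1]$ is
\[
\Gamma_f(p,z)=\int_y^{z\wedge p}f^{-2}\int_{z\vee p}^1f^{-2}\Big/\int_y^1f^{-2}.
\]
Since $e^{-H}h^*\le h\le h^*$ on $[y,1]$, we have $\Gamma_h\ge e^{-2H}\Gamma_{h^*}$. Since $h^*$ is affine, $\int_{z_1}^{z_2}(h^*)^{-2}=(z_2-z_1)/(h^*(z_1)h^*(z_2))$, and therefore
\[
\Gamma_{h^*}(p,z)=\frac{\Gamma_1(p,z)}{h^*(p)h^*(z)} .
\]
Now \eqref{improvement} and $\Delta(y)\ge0$ give
\[
\Delta(p)\ge\int_y^1\Gamma_h(p,\cdot)\,hh''\ge\frac{e^{-3H}}{h^*(p)}\int_y^1\Gamma_1(p,\cdot)\,h''=e^{-3H}\,\frac{\bar h(p)-h(p)}{h^*(p)},
\]
where $\bar h$ is the affine function that agrees with $h$ at $y$ and $1$. We have
\[
h^*(p)-\bar h(p)\le h^*(y)-h(y)\le h^*(y)-h(0)=\frac{y}{1+\eps},
\]
and hence $\Delta(p)\ge e^{-3H}(1-e^{-K(p)}-y/p)$. If $K(p)>\eta$, then $1-e^{-K(p)}\ge3\eta/4$, so the gap drops by at least $e^{-3H}\eta/2$. The hypotheses persist because $\tilde w\in\cC$ and $\tilde K\le K$.
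\end{proof}

\begin{corollary}[Relaxation time]\label{cor:relax}
If $ap\ge24L^2/\eta$, then an accurate iterate is reached after at most $\log_2L+O(1)$ further steps with penalty $L$.
\end{corollary}

\begin{proof}
We have $\eps\le1/a\le p$. Let $z_0=3L/a$ and $i_0=\lceil\log_2L\rceil$, so that
\[
y:=2^{i_0}z_0\le6L^2/a\le\eta p/4 .
\]
For $0\le i\le i_0$, let $H_i$ be the maximum of the gap on $[2^iz_0,1]$ after $i$ steps. Then $H_0\le L$. The value of $a$ does not decrease along the iteration, so Lemma \ref{lem:halving} applies at each step. Using $\log(1+H)\le\sqrt H$, we get
\[
H_{i+1}\le\tfrac12H_i+2+\tfrac12\sqrt{H_i}\le\big(\sqrt{H_i/2}+\sqrt2\big)^2 .
\]
Hence $\sqrt{H_{i_0}}\le\sqrt{2^{-i_0}L}+\sqrt2/(1-2^{-1/2})<6$. Now apply Lemma \ref{lem:bounded} with $H=36$.
\end{proof}

\section{Fixed and decreasing regularization}\label{sec:fixed}

If $\eps_k$ is nonincreasing, then $L_k$ is nondecreasing, and all $w_k$ lie in $\cC$ by Lemma \ref{lem:layer}. We first show that such an iteration must wait twice: for the layer to reach $p$, and then for the overshoot to decay.

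\begin{lemma}[Two waiting times]\label{lem:wait}
Consider the undamped iteration with nonincreasing $\eps_k$, and suppose that the $n$-th iterate is accurate. Then there is an index $0\le k\le n$ such that
\begin{equation}\label{wait1}
(k+1)\log_2(1+2L_k)\ge S-3,
\end{equation}
and such that, if $L_k\ge2s$,
\begin{equation}\label{wait2}
n\ge k+\log_2L_k-8 .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:shape} gives $a_n>1/(6p)$. Let $k$ be the first index with $a_k>1/(6p)$. By \eqref{speed}, $1+a_k\le(1+2L_k)^{k+1}$, which proves \eqref{wait1}.

Now let $L_k\ge2s$ and $a=a_{k-1}\le1/(6p)$. Then $\log(1+a)\le s\le L_k/2$, while $\beta=L_k-L_{k-1}/2\ge L_k/2$ (with $L_{-1}=0$). The point
\[
z=\max\Big\{p,\frac1{2(1+a)}\Big\}\in[p,\tfrac12]
\]
satisfies $az\le1/2\le(1+a)z$. So \eqref{overshoot} gives $zw_k(z)\ge L_k/(8e)$. It also gives $w_{i+1}\ge w_i/2$ for all $i$. By Lemma \ref{lem:shape},
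\[
10\ge zw_n(z)\ge2^{k-n}L_k/(8e).
\]
Since $80e<2^8$, this proves \eqref{wait2}.
\end{proof}

\begin{theorem}[Fixed regularization]\label{thm:fixed}
Let Assumptions \ref{ass} hold, and let $N(p,\eps)$ be the index of the first accurate iterate of the undamped iteration \eqref{PI} with $\eps_k=\eps$. Uniformly in $0<\eps\le p\le1/2$,
\begin{equation}\label{fixed}
N(p,\eps)=\frac S\ell+\ell+O\Big(1+\frac S{\ell^2}\Big),\qquad\ell=\log_2\log(1+1/\eps).
\end{equation}
In particular, for fixed $\gamma\ge1$,
\begin{equation}\label{loglog}
N(p,p^\gamma)=(1+o(1))\,\frac{\log(1/p)}{\log\log(1/p)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $L=2^\ell$. Then $L\ge\max\{s,\log3\}$, so $\ell$ is bounded away from zero.

\emph{Lower bound.} Since $1+2L\le4L$, inequality \eqref{wait1} gives
\[
k\ge\frac{S-3}{\ell+2}-1\ge\frac S\ell-\frac{2S}{\ell^2}-3 .
\]
If $L\ge2s$, then \eqref{wait2} supplies the term $\ell$. If $L<2s$, then $\ell^3=O(S)$, and the term $\ell$ is absorbed by the error in \eqref{fixed}.

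\emph{Upper bound.} Let $s_k=\log(1+a_k)$ and $m_k=L-s_k\ge0$. By \eqref{speed},
\begin{equation}\label{front}
s_{k+1}-s_k=m_k-m_{k+1}\ge\log\frac{1+m_k}2 .
\end{equation}
By \eqref{hbounds} and $a_k\le1/\eps$,
\[
K_k(z)\le\log\frac{1+z/\eps}{1+a_kz}\le m_k,\qquad0\le z\le1 .
\]
While $m_k\ge3$, it drops by at least $\log2$ per step. Once $m_k\le3$, Lemma \ref{lem:bounded} applies with $y=0$ and $H=3$. Hence, for every $k$,
\begin{equation}\label{crude}
N(p,\eps)\le k+O(1+m_k).
\end{equation}
This settles the case of bounded $L$. We may therefore assume that $L$ exceeds a large constant depending on $\eta$.

Put $\bar s=s+3\log L$, and let $r$ be the first index with $s_r\ge\bar s$ or $m_r\le\sqrt L$. For $k<r$, the increment in \eqref{front} is at least $\log(m_k/2)\ge\delta:=\frac13\log L$. Suppose that $r\ge1$. Summing over $k\le r-2$ and using $s_{r-1}<\bar s$ gives
\begin{equation}\label{sumfront}
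r-1\le\frac{\bar s}\delta,\qquad(r-1)\log L\le\bar s+\sum_{k=0}^{r-2}\log\frac{2L}{m_k}.
\end{equation}
We claim that the last sum is at most $3\bar s/\delta$. This is clear if all its $m_k$ are at least $L/2$. Otherwise $\bar s>L/2$. The intervals $(m_k-\delta,m_k]$ are disjoint subsets of $[0,L]$, so in this case
\[
\sum_{k=0}^{r-2}\log\frac L{m_k}\le\frac1\delta\int_0^L\log\frac Lm\,dm=\frac L\delta\le\frac{2\bar s}\delta ,
\]
and the claim follows again. By \eqref{sumfront},
\[
r\le1+\frac{\bar s}{\log L}+\frac{9\bar s}{(\log L)^2}=\frac S\ell+O\Big(1+\frac S{\ell^2}\Big),
\]
and this holds trivially if $r=0$.

If $s_r\ge\bar s$, then $a_rp\ge L^3-1\ge24L^2/\eta$, and Corollary \ref{cor:relax} gives $N(p,\eps)\le r+\ell+O(1)$. If $s_r<\bar s$, then $m_r\le\sqrt L$, so $\bar s>L-\sqrt L$ and $s\ge L/2$. In this case $m_r=O(S/\ell^2)$, and \eqref{crude} completes the proof of \eqref{fixed}.

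For $\eps=p^\gamma$ we have $\ell=\log_2S+O(1)$, which gives \eqref{loglog}.
\end{proof}

The two main terms in \eqref{fixed} balance at $\ell=\sqrt S$. There the error term is bounded, so the optimum is determined up to an additive constant.

\begin{theorem}[Best fixed or decreasing regularization]\label{thm:monotone}
Let Assumptions \ref{ass} hold, and consider the undamped iteration \eqref{PI}. The least index of an accurate iterate is
\begin{equation}
2\sqrt S+O(1),
\end{equation}
both when we minimize over constant schedules and when we minimize over all nonincreasing schedules $(\eps_k)$. For small $p$, this count is attained by the constant penalty $L=2^{\sqrt S}$.
\end{theorem}

\begin{proof}
For large $S$, the penalty $2^{\sqrt S}$ corresponds to some $\eps\le p$, and Theorem \ref{thm:fixed} gives the upper bound. For bounded $S$, take $\eps=p$.

For the lower bound, let $n$ and $k$ be as in Lemma \ref{lem:wait}. If $L_k\ge2s$, put $\lambda=2+\log_2L_k\ge2$. Then \eqref{wait1} and \eqref{wait2} give
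\[
n\ge\frac{S-3}\lambda+\lambda-11\ge2\sqrt S-13 .
\]
If $L_k<2s$, then $n+1\ge(S-3)/\log_2(1+4s)\ge2\sqrt S-O(1)$.
\end{proof}

\section{Arbitrary regularization schedules}\label{sec:schedule}

We now allow any schedule and any step sizes $\alpha_k\in(0,1]$. The functions $w_k$ may then change sign, and Section \ref{sec:step} no longer provides lower bounds. Instead we run the recursion backwards from an accurate iterate to bound the earlier policies. We then run it forwards to bound how far these policies can have advanced.

\subsection{A speed limit}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. The first estimate tests the Riccati equation against a square, as in the classical proofs of Hardy's inequality.

\begin{lemma}[Backward estimate]\label{lem:backward}
Let $\chi$ be Lipschitz with $\chi(0)=\chi(1)=0$. Then, for all $k\ge0$,
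\begin{equation}
\|\chi w_{k-1}\|+\|\chi'\|\le2\big(\|\chi w_k\|+\|\chi'\|\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\chi\not\equiv0$. Write $w=w_{k-1}$ and $\alpha=\alpha_k$. Multiplying the differential equation in \eqref{recursion} by $\chi^2$ and integrating by parts gives
\[
\|\chi w\|^2=2\langle\chi u_k,\chi w-\chi'\rangle .
\]
We multiply by $\alpha$ and insert $\alpha u_k=w_k-(1-\alpha)w$:
\begin{align*}
(2-\alpha)\|\chi w\|^2&=2\langle\chi w_k,\chi w-\chi'\rangle+2(1-\alpha)\langle\chi w,\chi'\rangle\\
&\le2\|\chi w_k\|\big(\|\chi w\|+\|\chi'\|\big)+(1-\alpha)\|\chi w\|^2+\|\chi'\|^2 .
\end{align*}
Thus $\|\chi w\|^2-\|\chi'\|^2\le2\|\chi w_k\|(\|\chi w\|+\|\chi'\|)$. Division gives $\|\chi w\|-\|\chi'\|\le2\|\chi w_k\|$, which is the assertion.
\end{proof}

\begin{lemma}[Forward estimate]\label{lem:forward}
Let $0<y\le1$ and $\Lambda\ge\max\{1,L_0,\ldots,L_k\}$. If $|w_{k-1}|\le1/y$ on $[0,y]$, then
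\begin{equation}
y\max_{[0,y]}|w_k|\le\min\Big\{17+8y\min_{[0,y]}|w_k|,\ \ 17(k+1)\Lambda\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $v=\alpha_ku_k$ solves $v'+2w_{k-1}v=\alpha_kw_{k-1}^2$. By variation of constants, $y|v(z)|\le e^2(y|v(z_*)|+1)$ for all $z,z_*\in[0,y]$. Since $|w_k-v|\le1/y$ on this interval,
\begin{equation}\label{gronwall}
y|w_k(z)|\le8y|v(z_*)|+9\le8y|w_k(z_*)|+17 .
\end{equation}
This is the first bound.

For the second, we show that $0\le j_i\le(i+1)\Lambda$ for $i\le k$. The lower bound was noted after \eqref{convex}, and $j_0(z)=L_0(1-z)\le\Lambda$. For $i\ge1$, the convex function
\[
\omega\mapsto\tfrac12j_{i-1}''+\omega j_{i-1}'+\tfrac12\omega^2
\]
vanishes at $\omega=w_{i-2}$ and is minimal at $\omega=u_{i-1}$. It is therefore nonpositive at the convex combination $\omega=w_{i-1}$. So $j_{i-1}$ is a supersolution of the differential equation \eqref{linear} for $j_i$, and the maximum principle gives $j_i\le j_{i-1}+\Lambda$.

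By the mean value theorem, there is now a point $z_*\in[0,y]$ with $y|u_k(z_*)|=|j_k(0)-j_k(y)|\le(k+1)\Lambda$. The first inequality in \eqref{gronwall} gives the second bound.
\end{proof}

For $0<y\le1/2$, let $\chi_y$ be the symmetric tent function of height one with support $[y/2,y]$. Then $\|\chi_y\|^2=y/6$ and $\|\chi_y'\|^2=8/y$, so that $\|\chi_y'\|\le7\|\chi_y\|/y$.

\begin{lemma}[Speed limit]\label{lem:limit}
Let $n\ge0$, $\rho\ge1$ and $\Lambda\ge\max\{1,L_0,\ldots,L_n\}$. Suppose that
\begin{equation}\label{tame}
\|\chi_yw_n\|\le20\rho\,\|\chi_y\|/y\qquad\text{for all }y\in[2p,\tfrac12].
\end{equation}
Define $y_{-1}=1/2$ and
\begin{equation}
y_k=\frac{y_{k-1}}{\min\{2^{n-k+8}\rho,\ 17(n+1)\Lambda\}},\qquad0\le k\le n .
\end{equation}
If $y_n\ge2p$, then $|w_n|\le1/y_n$ on $[0,y_n]$.
\end{lemma}

\begin{proof}
We show by induction that $|w_k|\le1/y_k$ on $[0,y_k]$. This holds for $k=-1$. Suppose that it holds for $k-1$, and let $y=y_{k-1}\in[2p,1/2]$. By Lemma \ref{lem:backward} and \eqref{tame},
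\[
\|\chi_yw_k\|\le2^{n-k}\big(\|\chi_yw_n\|+\|\chi_y'\|\big)\le27\cdot2^{n-k}\rho\,\|\chi_y\|/y .
\]
Hence $y\min_{[0,y]}|w_k|\le27\cdot2^{n-k}\rho$. Since $17+8\cdot27<2^8$, Lemma \ref{lem:forward} gives $|w_k|\le1/y_k$ on $[0,y]$, which contains $[0,y_k]$.
\end{proof}

\subsection{The optimal number of iterations}

For $\lambda>0$ we define
\begin{equation}
\Phi(S,\lambda)=\min_{0<t\le\lambda}\Big(\frac St+\frac t2\Big)=
\begin{cases}S/\lambda+\lambda/2,&\lambda\le\sqrt{2S},\\[2pt]\sqrt{2S},&\lambda\ge\sqrt{2S}.\end{cases}
\end{equation}

\begin{theorem}[Arbitrary schedules]\label{thm:schedule}
Let Assumptions \ref{ass} hold, and consider the iteration \eqref{PI}.
\begin{enumerate}
\item[(a)] Let the schedule and the step sizes be arbitrary. If the $n$-th iterate is accurate and $L_0,\ldots,L_n\le\Lambda$, then
\begin{equation}
n\ge\Phi\big(S,\log_2(17(n+1)\Lambda)\big)-9\ge\sqrt{2S}-9 .
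\end{equation}
\item[(b)] Let $S$ exceed a constant depending on $\eta$, and let $\nu$ be an integer with $1\le\nu\le\lceil\sqrt{2S}\rceil$. There is a schedule with penalties at most $2^{\nu+1}S^2$ for which the undamped iteration has an accurate iterate of index at most
\begin{equation}
\frac S\nu+\frac\nu2+3\log_2S+O(1).
\end{equation}
For $\nu=\lceil\sqrt{2S}\rceil$, one such schedule is
\begin{equation}\label{explicit}
L_k=(k+1)\,2^{\nu-k}S^2\quad(0\le k\le\nu),\qquad L_k=L_\nu\quad(k>\nu),
\end{equation}
along which $\eps_k$ is nondecreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $J^n$ does not depend on $\alpha_n$, we may take $\alpha_n=1$, so that $w_n=u_n$. We have $\Lambda\ge L_n\ge\log3>1$, and Lemma \ref{lem:shape} gives \eqref{tame} with $\rho=1$. If $y_n\ge6p$, then Lemma \ref{lem:limit} gives $\int_0^pu_n\le1/6$, which contradicts Lemma \ref{lem:shape}. Hence $y_n<6p$. With $\lambda=\log_2(17(n+1)\Lambda)\ge4$, this implies
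\[
S-4\le\sum_{i=0}^n\min\{i+8,\lambda\}\le\int_8^{n+9}\min\{t,\lambda\}\,dt .
\]
The integral over $[0,8]$ is at least $4$. Therefore
\[
S\le\int_0^{n+9}\min\{t,\lambda\}\,dt=(n+9)\,t_*-\tfrac12t_*^2,\qquad t_*=\min\{\lambda,n+9\}.
\]
This gives $n+9\ge S/t_*+t_*/2\ge\Phi(S,\lambda)$.

(b) Let $r=\max\{\nu,\lceil S/\nu+\nu/2\rceil\}$. Since $\nu\le\sqrt{2S}+1$, we have
\[
\sqrt{2S}\le r\le S/\nu+\nu/2+1,
\]
and in particular $r\nu=O(S)$. Put $L_{-1}=0$ and
\[
\beta_k=2^{\min\{\nu,\,r-k\}}S^2,\qquad L_k=\tfrac12L_{k-1}+\beta_k,\qquad0\le k\le r,
\]
and let $L_k=L_r$ for $k>r$. Then $L_k\le2^{\nu+1}S^2$ and $S^2\le L_r\le(r+1)S^2$. For $\nu=\lceil\sqrt{2S}\rceil$ we have $r=\nu$, and the schedule is \eqref{explicit}.

We claim that Lemma \ref{lem:layer} applies at each step $k\le r$. If it applies at the earlier steps, then $w_{k-1}\in\cC$, and \eqref{speed} gives
\[
\log(1+a_{k-1})\le r\log(1+2^{\nu+1}S^2)=O(S\log S).
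\]
For large $S$ this is at most $S^2\le\beta_k$, which proves the claim. The lower bound in \eqref{speed} now gives $1+a_k\ge\frac12\beta_k(1+a_{k-1})$. Since $\sum_{i=0}^r\min\{\nu,i\}\ge r\nu-\nu^2/2\ge S$, we obtain
\[
1+a_r\ge2^S(S^2/2)^{r+1}.
\]
For large $S$ it follows that $a_rp\ge24L_r^2/\eta$. By Corollary \ref{cor:relax}, a further $\log_2L_r+O(1)\le3\log_2S+O(1)$ steps suffice.
\end{proof}

\begin{corollary}[Optimal counts]\label{cor:schedule}
Let Assumptions \ref{ass} hold. As $p\to0$, the least index of an accurate iterate of \eqref{PI}, minimized over step sizes and schedules, is
\begin{enumerate}
\item[(a)] $\sqrt{2S}+O(\log S)$ if the schedule is unrestricted;
\item[(b)] $(1+o(1))\,\Phi(S,\lambda)$ if all penalties are at most $2^\lambda$, where $\lambda/\log S\to\infty$;
\item[(c)] between $(\frac12-o(1))S/\log_2S$ and $(1+o(1))S/\log_2S$ if $\eps_k\ge p^\gamma$ for all $k$, where $\gamma\ge1$ is fixed.
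\end{enumerate}
The upper bounds are attained without damping.
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem \ref{thm:schedule}. In the lower bounds of (b) and (c) we may assume $n\le S$. The second argument of $\Phi$ in Theorem \ref{thm:schedule}(a) is then at most $(1+o(1))\lambda$ in case (b), and at most $(2+o(1))\log_2S$ in case (c). Both lower bounds follow, because
\[
\Phi(S,\lambda)/\kappa\le\Phi(S,\kappa\lambda)\le\Phi(S,\lambda)\qquad\text{for }\kappa\ge1 .
\]
For the upper bound in (b), apply Theorem \ref{thm:schedule}(b) with
\[
\nu=\min\big\{\lceil\sqrt{2S}\rceil,\ \lfloor\lambda-1-2\log_2S\rfloor\big\}
\]
and use the same inequalities. The upper bound in (c) is \eqref{loglog}.
\end{proof}

\begin{remark}
The constants $2$ and $\sqrt2$ have a simple explanation. If the iteration is to end at step $n$, then an overshoot created above $p$ at step $k$ can have size at most about $2^{n-k}$. That step therefore gains at most about $n-k$ binary digits of $1/p$. A free schedule can use the whole triangle of area $n^2/2$ below this bound. A constant or increasing penalty can use only an inscribed rectangle, whose area is at most $n^2/4$.
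\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Reweighting}

One might hope to stop the iteration much earlier and to remove the remaining bias by importance sampling. The next theorem shows that $n$ policy updates reduce the second moment by a factor of at most about $2^{n^2/2}$. Direct simulation has relative second moment $1/p$.

\begin{theorem}[Limit on variance reduction]\label{thm:reweight}
Let Assumptions \ref{ass} hold. For any schedule, any step sizes and any $n\ge1$, the unbiased estimator $Y=\one_B(X_\tau)/M_{c_n}$ of $p$ under $P_{c_n}$ satisfies
\begin{equation}
\frac{\E^x_{c_n}[Y^2]}{p^2}\ge\frac1{64\,p}\,2^{-n(n+15+\log_2S)/2}.
\end{equation}
In particular, if the relative variance stays bounded as $p\to0$, then $n\ge\sqrt{2S}-O(\log S)$.
\end{theorem}

\begin{proof}
Let $w=w_{n-1}$ and $M=M_{c_n}$, and let $Z$ be as in Lemma \ref{lem:reduction}. Jensen's inequality for the probability measure $p^{-1}Z_\tau\,dP$ gives
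\[
\frac{\E^x_{c_n}[Y^2]}{p^2}=\frac{\E^x[Z_\tau/M]}{p^2}\ge e^R,\qquad R:=s-\frac1p\,\E^x[Z_\tau\log M].
\]
By the It\^o isometry and the martingale property of $Z$,
\[
\E^x[Z_\tau\log M]=\E^x\int_0^\tau\big(w(Z)-\tfrac12Zw(Z)^2\big)\,d\langle Z\rangle .
\]
Let $g(z)=(z\wedge p)(1-z\vee p)$. For continuous $F$ we have $\E^x\int_0^\tau F(Z)\,d\langle Z\rangle=2\int_0^1gF$, as one sees by applying It\^o's formula to the solution of $f''=-2F$ with $f(0)=f(1)=0$. Moreover $\int_0^1g(z)z^{-1}dz=ps$. Hence
\begin{equation}\label{entropy}
R=\frac1p\int_0^1(zw(z)-1)^2\,\frac{g(z)}z\,dz\ge\int_p^1(zw(z)-1)^2\,\frac{1-z}z\,dz .
\end{equation}

Let $y_*=\frac12\,2^{-n(n+15+\log_2S)/2}$. Since $2e^3<64$, it suffices to prove that $R\ge\log(y_*/p)-3$. This is clear if $R>S$. It is also clear if $y_*<2p$, because $R\ge0$. So let $R\le S$ and $y_*\ge2p$.

For $y\in[2p,1/2]$ we have $z(1-z)\ge y/4$ on $[y/2,y]$. Thus \eqref{entropy} gives $\int_{y/2}^y(w-1/z)^2dz\le4R/y$, and
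\[
\|\chi_yw\|\le\big(2+\sqrt{24R}\big)\|\chi_y\|/y\le20\sqrt S\,\|\chi_y\|/y .
\]
We apply Lemma \ref{lem:limit} with $\rho=\sqrt S$ and with $n-1$ in place of $n$. There $y_{n-1}\ge y_*\ge2p$, so $|w|\le1/y_*$ on $[0,y_*]$. By \eqref{entropy},
\[
R\ge\int_p^{y_*}\Big(1-\frac z{y_*}\Big)^3\frac{dz}z\ge\log\frac{y_*}p-3 .\qedhere
\]
\end{proof}

\subsection{Computational aspects}

The exact iteration is the idealization of the approximate policy iteration of \cite{HJSSW} in which sampling, regression and time discretization are free of error. In this idealization $J^0$ is an affine function of $\phi$, so an exact solver would reveal $\phi$ at once. A simulation cannot exploit this, since the policy $c_0=0$ needs of order $1/p$ trajectories to produce one transition. Our counts measure how long it takes until the \emph{policy} is a good sampler.

The fast schedules use penalties of size $2^{O(\sqrt S)}=p^{-o(1)}$. Only the penalty enters the policy update, so the tiny number $\eps_k$ need not be represented. There is a price, however. The proof of Lemma \ref{lem:wait} shows that, for a fixed penalty $L\ge2s$, some intermediate control locally exceeds the optimal one by a factor of at least $L/(8e)$. A numerical integrator would have to resolve such forces. We have not proved that the upper bounds are stable under sampling or regression errors, and we have not optimized the constants in the $O(1)$ terms.

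Two further restrictions matter. The lower bounds concern the zero initial control, and a good initial guess can of course shorten the iteration. Also, Lemma \ref{lem:reduction} needs policies that may depend on the full state. For underdamped Langevin dynamics this includes the momenta, so the approximation by position-dependent controls in \cite[Sec.~6.1]{HJSSW} is not covered.

\section{Conclusions}\label{sec:conclusions}

Started from the zero control, exact policy iteration for the log transformed committor follows one scalar recursion, which is the same for every diffusion satisfying Assumptions \ref{ass}. Dimension and metastability affect the iteration count only through the probability $p$. With $\eps=p$ the count is asymptotic to $\log(1/p)/\log\log(1/p)$. A much larger fixed penalty reduces it to $2\sqrt{\log_2(1/p)}+O(1)$. A penalty that starts larger still and is roughly halved in each step reduces the leading term to $\sqrt{2\log_2(1/p)}$, and no schedule, damping or reweighting improves on that term. It remains open how much of this gain survives when each policy is evaluated from finitely many trajectories.

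\end{document}
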